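# Sharp solvability ranges for a general system of variational inequalities on balls and ellipsoids

Claude

*Autonomous unpublished manuscript*

## Abstract

The general system of variational inequalities for two inverse strongly monotone mappings, with moduli $\beta_1,\beta_2$, contains two constants $\mu_1,\mu_2$. Extragradient-like schemes for it assume $\mu_i<2\beta_i$. We show that if $\beta_1/\mu_1+\beta_2/\mu_2<1$, then every noncompact bounded closed convex subset of a Hilbert space carries such a system without even approximate solutions. This bound is attained. On a ball the system always has a solution when $\beta_1/\mu_1+\beta_2/\mu_2\ge1$, although its solution set need not be convex. For an infinite-dimensional ellipsoid defined by a bounded strongly positive operator, we find the exact range in which approximate solutions always exist. It depends only on the essential condition number of the operator. On Euclidean balls, for data bounded at the origin, the same harmonic bound separates dimension-free polynomial complexity from deterministic complexity exponential in the dimension.

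## 1 Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, bounded, closed and convex, and $P_C$ is the metric projection. A mapping $B:C\to H$ is $\beta$-inverse strongly monotone if
$$\langle Bx-By,x-y\rangle\ge\beta\|Bx-By\|^2,\qquad\forall x,y\in C.$$
Every bifunction $G:C\times C\to\mathbb R$ below is assumed to satisfy:

- (H1) $G(x,x)=0$;
- (H2) $G(x,y)+G(y,x)\le0$;
- (H3) $G(\cdot,y)$ is weakly upper semicontinuous;
- (H4) $G(x,\cdot)$ is convex and lower semicontinuous.

For $i=1,2$, let $B_i$ be $\beta_i$-inverse strongly monotone, let $G_i$ be a bifunction and let $\mu_i>0$. Ceng and Yao [1] and Jeong [2] studied the problem of finding $(\bar x,\bar y)\in C\times C$ such that
$$\begin{cases}G_1(\bar x,x)+\langle B_1\bar y,x-\bar x\rangle+\frac1{\mu_1}\langle\bar x-\bar y,x-\bar x\rangle\ge0,&\forall x\in C,\\ G_2(\bar y,y)+\langle B_2\bar x,y-\bar y\rangle+\frac1{\mu_2}\langle\bar y-\bar x,y-\bar y\rangle\ge0,&\forall y\in C.\end{cases}\tag{1.1}$$
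For $G_1=G_2=0$ this is the general system of variational inequalities of Ceng, Wang and Yao [3], which can be written as
$$\bar x=P_C(\bar y-\mu_1B_1\bar y),\qquad \bar y=P_C(\bar x-\mu_2B_2\bar x).\tag{1.2}$$
The case $B_1=B_2$ goes back to Verma [4].

Let $R_iw$ be the unique $z\in C$ with $\mu_iG_i(z,y)+\langle y-z,z-w\rangle\ge0$ for all $y\in C$. The resolvent $R_i:H\to C$ is firmly nonexpansive [5], and $R_i=P_C$ if $G_i=0$. Put
$$\Gamma=R_1(I-\mu_1B_1)R_2(I-\mu_2B_2):C\to C.$$
The first components of the solutions of (1.1) form the fixed point set $\Omega$ of $\Gamma$. The scheme of [2] looks for a point of $\Omega$ that also solves a mixed equilibrium problem and a common fixed point problem. Like its predecessors, it rests on the first assertion of the following theorem. The second assertion is then Browder's fixed point theorem.

**Theorem 1.1** ([1–3]) *If $\mu_i<2\beta_i$ for $i=1,2$, then $\Gamma$ is nonexpansive. Hence $\Omega$ is nonempty and convex.*

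Changing $\mu_1,\mu_2$ changes $\Omega$, so this hypothesis restricts the problems that can be treated. The closest earlier results that relax it are the composition rules for conically averaged mappings of Bartz, Dao and Phan [6] and Giselsson and Moursi [7]. With $a_i=\mu_i/(2\beta_i)$, they apply to $\Gamma$ when $a_2<1$ and $a_1(2-a_2)<3-2a_2$, or symmetrically. Also, Young's inequality shows that (1.2) is a monotone variational inequality on $C\times C$ when $a_1+a_2\le2$. All these arguments give a bounded range of parameters and a convex set $\Omega$.

In this paper we ask how far the constants can be increased before solutions cease to exist. Call (1.2) *always solvable* on $C$ if $\Omega\ne\emptyset$ for all $B_1,B_2$ with the given moduli. Call it *always approximately solvable* if $\inf_{x\in C}\|x-\Gamma x\|=0$ for all of them. Set
$$g=a_1a_2,\qquad h=a_1+a_2-2a_1a_2=2g\Big(\frac{\beta_1}{\mu_1}+\frac{\beta_2}{\mu_2}-1\Big).$$
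For $h\ge0$ and $1\le\kappa\le\infty$, set
$$\chi=\sup_{0<s<g-1}\frac{s\sqrt{g(g-1-s)}}{(g+h)s+h},\qquad c(\kappa)=\frac{2\sqrt\kappa}{1+\kappa},\tag{1.3}$$
with $\chi=0$ if $g\le1$, and $c(\infty)=0$. We prove the following.

1. If $h<0$, then (1.2) is always approximately solvable only on compact sets (Theorem 3.1).
2. If $h\ge0$, then (1.2) is always solvable on balls and on bounded finite intersections of balls and half-spaces (Corollary 3.1). For example, $\mu_2\le\beta_2$ permits every $\mu_1$.
3. On an infinite-dimensional ellipsoid with essential condition number $\kappa<\infty$, (1.2) is always approximately solvable exactly when $h\ge0$ and $\chi\le c(\kappa)$ (Corollary 3.2).
4. On Euclidean balls, the sign of $h$ decides between polynomial and exponential deterministic complexity (Theorem 3.4).

The existence results cover systems for which $\Omega$ is not convex (Example 3.1). They rely on the behavior of $P_C$ modulo compact mappings.

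Several of the tools are borrowed. The counterexamples start from mappings of Lin and Sternfeld [8] and Rubinstein [9]. Recovering compactness of Galerkin approximations is the basic idea of the theory of A-proper mappings [10]. The weight $\omega$ below is a diagonal scaling as in robust control [11]. Freezing the multiplier of a ball constraint is a standard device; see [12] for its use in affine variational inequalities.

## 2 Preliminaries

We use Kirszbraun's extension theorem and basic facts on maximal monotone operators as presented in [13]. Put $k_i=1-a_i$ and $r_i=2a_i-1$. Then
$$a_i^2-k_i^2=r_i,\qquad r_1r_2=1-2h,\qquad k_1k_2=1-g-h.\tag{2.1}$$
For $h\ge0$, definition (1.3) gives
$$\chi<\frac g{g+h}\le1.\tag{2.2}$$

As in [6], a mapping $S$ is *conically $a$-averaged* if
$$\|Sx-Sy-(1-a)(x-y)\|\le a\|x-y\|$$
on its domain. The mapping $B_i$ is $\beta_i$-inverse strongly monotone if and only if $I-2\beta_iB_i$ is nonexpansive, that is, if and only if $S_i=I-\mu_iB_i$ is conically $a_i$-averaged. We may therefore specify a system by giving $S_1,S_2$.

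Both solvability properties are unchanged when the indices are exchanged. Indeed, the Lipschitz mapping $P_CS_2$ sends fixed points and approximate fixed points of $P_CS_1P_CS_2$ to those of $P_CS_2P_CS_1$.

We shall use two known results.

**Lemma 2.1** ([8]) *Every noncompact closed convex set $K$ in a Banach space admits a Lipschitz mapping $\psi:K\to K$ with $\inf_{x\in K}\|x-\psi x\|>0$.*

**Lemma 2.2** ([9]; see also [14]) *There are absolute constants $\ell,\sigma,\gamma>0$ with the following property for all large $d$. Let $K$ be a cube of diameter $1$ in Euclidean $\mathbb R^d$. Suppose that a deterministic algorithm, given access to the values of an arbitrary $\ell$-Lipschitz $\psi:K\to K$, finds $x$ with $\|x-\psi x\|\le\sigma$. Then it uses at least $2^{\gamma d}$ evaluations in the worst case.*

The next two lemmas produce systems without approximate solutions.

**Lemma 2.3** *Let $a>1/2$, let $Z\subset H$ be nonempty and let $K\subset H$ be closed and convex. Every conically $a$-averaged $S:Z\to K$ has a conically $a$-averaged extension $H\to K$.*

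*Proof* Put $k=1-a$ and $r=a^2-k^2>0$. Expanding the squares shows that
$$\|\xi-k\eta\|\le a\|\eta\|\iff a\|\xi\|\le\|r\eta+k\xi\|.\tag{2.3}$$
Hence $(ry+kSy)/a\mapsto Sy$, for $y\in Z$, is well defined and nonexpansive. Extend it by Kirszbraun's theorem and compose with $P_K$ to obtain a nonexpansive $M:H\to K$. Since $|k|<a$, the equation $z=M((ry+kz)/a)$ has a unique solution $z$ for each $y\in H$. The mapping $y\mapsto z$ extends $S$, and it is conically $a$-averaged by (2.3). ∎

**Lemma 2.4** *Let $a_1>1/2$. Let $K$ be a noncompact bounded closed convex subset of a closed subspace $V$, and let $L:V\to H$ be bounded and linear. Assume that, for some $\theta\in(0,1)$,*
$$\|\xi-k_1L\xi\|\le\theta a_1\|L\xi\|,\qquad\forall\xi\in V.\tag{2.4}$$
*Then there is $\varepsilon>0$ with the following property. Suppose that $S_2:C\to H$ is conically $a_2$-averaged, $x_0,y_0\in H$, $\delta>0$, $x_0+\delta K\subset C$ and*
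$$\|P_CS_2(x_0+\delta\xi)-y_0-\delta L\xi\|\le\varepsilon\delta,\qquad\forall\xi\in K.\tag{2.5}$$
*Then (1.2) is not always approximately solvable on $C$.*

*Proof* By Lemma 2.1 there is an $\ell$-Lipschitz $\psi:K\to K$ with $\|\xi-\psi\xi\|\ge\sigma>0$ on $K$. Put
$$\lambda=\frac{1-\theta}{2(\ell+1)},\qquad\psi_\lambda=(1-\lambda)I+\lambda\psi,\qquad\varepsilon=\frac{\lambda\sigma}{4a_1}.$$
Since $|k_1|<a_1$, (2.4) gives $\|\xi\|\le2a_1\|L\xi\|$. Thus, for $\xi,\xi'\in K$,
$$\|\psi_\lambda\xi-\psi_\lambda\xi'-k_1L(\xi-\xi')\|\le\theta a_1\|L(\xi-\xi')\|+\lambda(\ell+1)\|\xi-\xi'\|\le a_1\|L(\xi-\xi')\|.$$
So $S_1(y_0+\delta L\xi)=x_0+\delta\psi_\lambda\xi$ defines a conically $a_1$-averaged mapping. Extend it by Lemma 2.3 to a mapping $H\to x_0+\delta K$.

As $S_1$ is $2a_1$-Lipschitz, (2.5) yields
$$\|x-\Gamma x\|\ge\delta\lambda\sigma-2a_1\varepsilon\delta=\delta\lambda\sigma/2,\qquad\forall x\in x_0+\delta K.$$
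For arbitrary $x\in C$ we have $\Gamma x\in x_0+\delta K$. Therefore
$$\delta\lambda\sigma/2\le\|\Gamma x-\Gamma^2x\|\le\operatorname{Lip}(\Gamma)\,\|x-\Gamma x\|.\qquad∎$$

For the existence proof we first solve the system with its nonlinear terms frozen.

**Lemma 2.5** *Let $h\ge0$. For all $u,v\in H$, the system*
$$x=R_1(k_1y+a_1v),\qquad y=R_2(k_2x+a_2u)$$
*has a unique solution $J(u,v)\in C\times C$, and $J$ is Lipschitz.*

*Proof* By (2.1), $k_1k_2<1$. If $k_1k_2\ge0$, substitute the second equation into the first and apply the contraction principle.

If $k_1k_2<0$, write $R_i=(I+M_i)^{-1}$ with $M_i$ maximal monotone. The system becomes
$$(|k_2|a_1v,\ |k_1|a_2u)\in\big(|k_2|(x+M_1x-k_1y),\ |k_1|(y+M_2y-k_2x)\big).$$
The coupling terms form a bounded skew operator, because $|k_2|k_1+|k_1|k_2=0$. So the right side is maximal monotone and strongly monotone on $H\times H$. Its inverse is everywhere defined and Lipschitz. ∎

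The number $\chi$ arises from the following quadratic forms in $(X,Y)\in\mathbb R^2$, where $\rho_1,\rho_2\ge1$:
$$f_1=\frac{(\rho_1X-k_1Y)^2}{a_1}-a_1Y^2,\qquad f_2=\frac{(\rho_2Y-k_2X)^2}{a_2}-a_2X^2.$$

**Lemma 2.6** *Let $h\ge0$, $\omega>0$ and $p=\rho_1\rho_2$. Then $f_1+\omega f_2$ is positive semidefinite if and only if*
$$g(\rho_1-\omega\rho_2)^2\le\omega(p-1)(p-1+2h).\tag{2.6}$$
*It is positive definite if the inequality is strict.*

*Proof* The matrix of the form has entries
$$m_{11}=\frac{\rho_1^2}{a_1}-\frac{\omega r_2}{a_2},\qquad m_{22}=\frac{\omega\rho_2^2}{a_2}-\frac{r_1}{a_1},\qquad m_{12}=-\frac{k_1\rho_1}{a_1}-\frac{\omega k_2\rho_2}{a_2}.$$
By (2.1), its determinant is
$$\frac\omega g(p^2-2k_1k_2p+r_1r_2)-\rho_1^2-\omega^2\rho_2^2=\frac\omega g(p-1)(p-1+2h)-(\rho_1-\omega\rho_2)^2.$$
This proves necessity, and also sufficiency when a diagonal entry is positive. If $m_{11},m_{22}\le0$, multiplying these two inequalities gives $1\le p^2\le r_1r_2\le1$. Then $m_{11}=m_{22}=0$, and a nonnegative determinant forces the form to vanish. ∎

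**Lemma 2.7** *Let $h\ge0$.*

(i) *Let $1\le\kappa<\infty$, $\chi\le c(\kappa)$ and $t_1,t_2\in[0,\infty)$. There are $\omega>0$ and $\varepsilon\ge0$ such that*
$$f_1+\omega f_2\ge\varepsilon(X^2+Y^2)$$
*whenever $\rho_i=1+t_iq$ with $q\in[1,\kappa]$. If $\chi<c(\kappa)$ and $(t_1,t_2)\ne(0,0)$, one can take $\varepsilon>0$.*

(ii) *Let $0\le q_-<q_+$ and $\chi>c(q_+/q_-)$. There are $t>0$ and finitely many triples $(X_j,Y_j,q_j)\in\mathbb R^2\times\{q_-,q_+\}$ such that*
$$\sum_j(X_j-k_1Y_j)^2<a_1^2\sum_jY_j^2,\qquad\sum_j\big((1+tq_j)Y_j-k_2X_j\big)^2<a_2^2\sum_jX_j^2.\tag{2.7}$$

*Proof* Put
$$\Psi_s(\tau)=g(\tau-s)^2-(1+s)\tau(\tau+2h)=(g-1-s)\tau^2-2\big((g+h)s+h\big)\tau+gs^2.$$
For $0<s<g-1$, the leading coefficient is positive and $\Psi_s(s)<0<\Psi_s(0)$. Hence $\Psi_s$ has roots $0<\tau_-<s<\tau_+$. Vieta's formulas give
$$\tau_-\tau_+=\frac{gs^2}{g-1-s},\qquad c(\tau_+/\tau_-)=\frac{s\sqrt{g(g-1-s)}}{(g+h)s+h}.\tag{2.8}$$
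Note that $c$ is strictly decreasing on $[1,\infty]$.

(i) By Lemma 2.6 and compactness of $[1,\kappa]$, it suffices to obtain (2.6) for all $q$, with strict inequality in the second case. If $t_1=t_2$, take $\omega=1$. Inequality (2.6) is preserved when $\rho_1,\rho_2$ are exchanged and $\omega$ is inverted, so we may assume $t_1>t_2$.

Let
$$\tau=\frac{\rho_1}{\rho_2}-1=\frac{(t_1-t_2)q}{1+t_2q}.$$
Then $\tau\in[\tau_0,\kappa\tau_0]$, where $\tau_0>0$ is the value at $q=1$. Also $p-1\ge\rho_2^2\tau\ge\tau$. Consequently $\Psi_s(\tau)\le0$ implies (2.6) with $\omega=1+s$, and likewise for strict inequalities.

If $g\le1$, any $s\in(0,\tau_0^2)$ gives $\Psi_s(\tau)\le-s\tau^2+s^2<0$. If $g>1$, use (2.8) to choose $s\in(0,g-1)$ with $\tau_-\tau_+=\kappa\tau_0^2$. Since $\chi\le c(\kappa)$, we have $\tau_+/\tau_-\ge\kappa$, and so $[\tau_0,\kappa\tau_0]\subset[\tau_-,\tau_+]$. If $\chi<c(\kappa)$, the first interval lies in the interior of the second.

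(ii) By (2.8) there is $s_0\in(0,g-1)$ whose roots satisfy $\tau_+/\tau_-<q_+/q_-$. Choose $t>0$ with
$$tq_-<\tau_-<s_0<\tau_+<tq_+.$$
Take $\rho_1=1$ and $\rho_2=1+tq$. The finite sums of pairs $(f_1,f_2)$, evaluated at points of $\mathbb R^2\times\{q_-,q_+\}$, form a convex cone in $\mathbb R^2$.

If (2.7) cannot be achieved, this cone misses the open negative quadrant. Separation gives $\omega_1,\omega_2\ge0$, not both zero, with $\omega_1f_1+\omega_2f_2\ge0$ for both values of $q$. Each $f_i$ takes negative values, so both weights are positive. With $s=\omega_1/\omega_2-1$, Lemma 2.6 gives $\Psi_s(tq_-)\le0$ and $\Psi_s(tq_+)\le0$.

For fixed $\tau\ge0$, the set $\{s:\Psi_s(\tau)\le0\}$ is an interval containing $\tau$. For $\tau=tq_\pm$ it does not contain $s_0$. Thus $s<s_0$ and $s>s_0$, a contradiction. ∎

## 3 Main results

We begin with the obstruction that is common to all noncompact sets.

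**Theorem 3.1** *Let $\beta_1/\mu_1+\beta_2/\mu_2<1$, and let $C$ be bounded, closed, convex and noncompact. Then there are $\beta_i$-inverse strongly monotone mappings $B_i:C\to H$ for which system (1.2) satisfies $\inf_{x\in C}\|x-\Gamma x\|>0$.*

*Proof* By (2.1), $r_1r_2>1$. Since $r_i>-1$, both $r_i$ are positive, and in particular $a_1>1/2$. Choose $b>0$ with $1/r_1<b^2<r_2$.

There are $z_n\in C$ with $z_n\rightharpoonup x_0\in C$ and $\|z_n-x_0\|\to\nu>0$. Put $e_n=(z_n-x_0)/\nu$. Given a small $\eta>0$, pass to a subsequence such that
$$\sum_{m,n}|\langle e_m,e_n\rangle-\delta_{mn}|^2\le\eta^2.$$
Let $V$ be the closed span of the $e_{2n}$, and define $Le_{2n}=be_{2n+1}$. Then $L$ extends to a bounded operator on $V$, and uniformly on $V$,
$$\|L\xi\|^2=(b^2+O(\eta))\|\xi\|^2,\qquad\langle L\xi,\xi\rangle=O(\eta)\|\xi\|^2.$$
Hence
$$\|\xi-k_1L\xi\|^2-a_1^2\|L\xi\|^2=(1-r_1b^2+O(\eta))\|\xi\|^2,$$
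$$\|L\xi-k_2\xi\|^2-a_2^2\|\xi\|^2=(b^2-r_2+O(\eta))\|\xi\|^2.$$
For small $\eta$, both coefficients are bounded above by a negative constant. The first identity gives (2.4). The second shows that
$$S_2x=x_0+k_2(x-x_0)+(L-k_2I)P_V(x-x_0)$$
is conically $a_2$-averaged.

Let $K=\overline{\operatorname{conv}}\{0,e_2,e_4,\dots\}$ and $\delta=\nu/\max\{1,b\}$. Both $x_0+\delta K$ and $x_0+\delta LK$ lie in $C$. So the left side of (2.5) vanishes for $y_0=x_0$, and Lemma 2.4 applies. ∎

On a compact set, Schauder's theorem gives a solution for all parameters. Thus, when $h<0$, always solvability characterizes compactness.

For the existence theorem we introduce a condition on the resolvents. Here $1\le\kappa<\infty$, and $(I+tQ)^{-1}$ means $0$ for $t=\infty$.

(R$_\kappa$) There are a self-adjoint operator $Q$ with spectrum in $[1,\kappa]$ and functions $t_1,t_2:H\to[0,\infty]$ such that each mapping
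$$w\mapsto R_iw-(I+t_i(w)Q)^{-1}w$$
sends bounded sets to relatively compact sets.

**Theorem 3.2** *Let $C$ be nonempty, bounded, closed and convex. Let $G_1,G_2$ satisfy (H1)–(H4), with resolvents satisfying (R$_\kappa$), and let $B_i$ be $\beta_i$-inverse strongly monotone. Assume $\beta_1/\mu_1+\beta_2/\mu_2\ge1$.*

(i) *If $\chi<c(\kappa)$, then (1.1) has a solution. This inequality is automatic when $\kappa=1$.*

(ii) *If $\chi=c(\kappa)$, then $\inf_{x\in C}\|x-\Gamma x\|=0$.*

*Proof* The last assertion of (i) is (2.2). Take $\theta=1$ in case (i), and any $\theta\in(0,1)$ in case (ii). The mappings
$$N_i=\theta(I-2\beta_iB_i)P_C\tag{3.1}$$
are $\theta$-Lipschitz and have bounded ranges. It suffices to solve
$$x=R_1(k_1y+a_1N_1y),\qquad y=R_2(k_2x+a_2N_2x).\tag{3.2}$$
Indeed, (3.2) is (1.1) when $\theta=1$. In general a solution satisfies $\|x-\Gamma x\|=O(1-\theta)$, which gives (ii) as $\theta\to1$. We proceed in four steps.

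*Step 1. Galerkin approximations.* Let $E\subset H$ be a finite-dimensional subspace. By Lemma 2.5,
$$(x,y)\mapsto J(P_EN_2x,P_EN_1y)$$
is a continuous self-mapping of $C\times C$ with relatively compact range. Schauder's theorem gives a fixed point $(x_E,y_E)$. Put
$$u_E=P_EN_2x_E,\quad v_E=P_EN_1y_E,\quad w_{1,E}=k_1y_E+a_1v_E,\quad w_{2,E}=k_2x_E+a_2u_E.$$
All these families are bounded, $x_E=R_1w_{1,E}$ and $y_E=R_2w_{2,E}$.

Take limits along an ultrafilter containing every set $\{E:E\supset E_0\}$. Denote the weak limits by $x,y,u,v,w_1,w_2$, and let $t_i=\lim t_i(w_{i,E})\in[0,\infty]$. Write $d_x=\lim\|x_E-x\|$, and define $d_y,d_u,d_v$ in the same way.

*Step 2. Consequences of the Lipschitz bounds.* Once $E$ contains $N_2x$, we have $\|u_E-N_2x\|\le\theta\|x_E-x\|$. The analogous bound holds for $v_E$. Expanding about the weak limits gives
$$d_u^2+\|u-N_2x\|^2\le\theta^2d_x^2,\qquad d_v^2+\|v-N_1y\|^2\le\theta^2d_y^2.\tag{3.3}$$
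If $d_x=0$, then $u_E\to N_2x$ strongly. It follows that $y_E\to y$ and $v_E\to N_1y$ strongly, so (3.2) holds by continuity. The same conclusion holds if $d_y=0$.

*Step 3. Consequences of (R$_\kappa$).* The mapping $t\mapsto(I+tQ)^{-1}$ is norm continuous on $[0,\infty]$. The compact remainders in (R$_\kappa$) converge strongly along the ultrafilter. Subtracting weak limits, we obtain
$$\begin{aligned}x_E-x&=(I+t_1Q)^{-1}(w_{1,E}-w_1)+o(1),\\ y_E-y&=(I+t_2Q)^{-1}(w_{2,E}-w_2)+o(1),\end{aligned}\tag{3.4}$$
with errors tending to zero in norm. If some $t_i=\infty$, Step 2 finishes the proof. Otherwise,
$$a_1(v_E-v)=(I+t_1Q)(x_E-x)-k_1(y_E-y)+o(1),$$
$$a_2(u_E-u)=(I+t_2Q)(y_E-y)-k_2(x_E-x)+o(1).$$
By the spectral theorem, $Q$ is multiplication by a function with values in $[1,\kappa]$ on a real $L^2$ space. Apply Lemma 2.7(i) pointwise to $x_E-x$ and $y_E-y$, integrate, and pass to the limit:
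$$a_1(d_v^2-d_y^2)+\omega a_2(d_u^2-d_x^2)\ge\varepsilon(d_x^2+d_y^2).\tag{3.5}$$

*Step 4. The weak limit solves (3.2).* Inequalities (3.3) and (3.5) imply $u=N_2x$ and $v=N_1y$. If $\theta<1$ or $\varepsilon>0$, they also imply $d_x=d_y=0$, and Step 2 applies.

By Lemma 2.7(i), only the case $t_1=t_2=0$ remains. Then nonexpansiveness of $R_1$ and (3.4) give
$$d_x^2+\|x-R_1w_1\|^2=\lim\|R_1w_{1,E}-R_1w_1\|^2\le\lim\|w_{1,E}-w_1\|^2=d_x^2.$$
Thus $x=R_1w_1$, and similarly $y=R_2w_2$. This is (3.2). ∎

The restriction on $\chi$ is forced by the curvature at a single boundary point.

**Theorem 3.3** *Let $\phi:H\to\mathbb R$ be convex and twice continuously Fréchet differentiable, with $\phi(0)<1$ and $C=\{\phi\le1\}$ bounded. Let $\phi(y_0)=1$, and let $q_-<q_+$ belong to the essential spectrum of $\nabla^2\phi(y_0)$. If $h\ge0$ and $\chi>c(q_+/q_-)$, then (1.2) is not always approximately solvable on $C$.*

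*Proof* Since $\chi>0$, we have $g>1$. After exchanging the indices if necessary, assume $a_1>1$. Put $Q=\nabla^2\phi(y_0)$ and $n_0=\nabla\phi(y_0)$. Convexity and $\phi(0)<1$ give $n_0\ne0$. Take $t$ and $(X_j,Y_j,q_j)$ from Lemma 2.7(ii).

*Step 1. A linear model.* Given $\eta>0$, Weyl's criterion provides an orthonormal family $(e_{m,j})$, $m\in\mathbb N$, orthogonal to $n_0$, with
$$\sum_{m,j}\|(Q-q_jI)e_{m,j}\|^2\le\eta^2.$$
For $\alpha\in\ell^2$, put
$$\xi=\sum_{m,j}\alpha_mX_je_{m,j},\qquad L\xi=\sum_{m,j}\alpha_mY_je_{m,j}.$$
By (2.7), the $X_j$ are not all zero. So these vectors $\xi$ form an infinite-dimensional closed subspace $V$, and $L$ is well defined and bounded on it.

The first inequality of (2.7) gives (2.4). Replacing each $Qe_{m,j}$ by $q_je_{m,j}$ changes $QL\xi$ by at most $\eta\|L\xi\|$. Hence, for small $\eta$, the second inequality gives
$$\|(I+tQ)L\xi-k_2\xi\|\le a_2\|\xi\|,\qquad\forall\xi\in V.$$
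Fix such an $\eta$. Then
$$S_2x=y_0+tn_0+k_2x+\big((I+tQ)L-k_2I\big)P_Vx$$
is conically $a_2$-averaged.

*Step 2. The projection follows the model.* Let $K$ be the unit ball of $V$. For small $\delta$ we have $\delta K\subset C$. The following estimates are uniform in $\xi\in K$.

Since $L\xi\perp n_0$, we have $\phi(y_0+\delta L\xi)=1+O(\delta^2)$. Moving along $n_0$, we find a point $y=y_0+\delta L\xi+O(\delta^2)$ with $\phi(y)=1$. Then $P_C(y+t\nabla\phi(y))=y$, and
$$y+t\nabla\phi(y)=y_0+tn_0+\delta(I+tQ)L\xi+o(\delta)=S_2(\delta\xi)+o(\delta).$$
Therefore $P_CS_2(\delta\xi)=y_0+\delta L\xi+o(\delta)$. Lemma 2.4 applies with $x_0=0$ and $\delta$ small. ∎

In finite dimensions solutions always exist, and the threshold appears in the cost of finding them.

**Theorem 3.4** *Consider (1.2) on the closed unit ball $C$, with $\mu_i\|B_i0\|\le M$ for a given $M\ge1$.*

(i) *If $\beta_1/\mu_1+\beta_2/\mu_2\ge1$ and $0<\varepsilon<1/2$, then a deterministic algorithm finds $x\in C$ with $\|x-\Gamma x\|\le\varepsilon$ using $O(\varepsilon^{-5}\log(1/\varepsilon))$ evaluations of $B_1,B_2$ and vector operations. The implied constant depends only on $a_1,a_2,M$.*

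(ii) *If $\beta_1/\mu_1+\beta_2/\mu_2<1$, there is $\varepsilon_0=\varepsilon_0(a_1,a_2)>0$ with the following property. For $H=\mathbb R^d$ and $d$ large, every deterministic algorithm that accesses $B_1,B_2$ through their values and achieves $\|x-\Gamma x\|\le\varepsilon_0$ needs at least $2^{\gamma d}-1$ evaluations in the worst case.*

*Proof* (i) Use (3.1) with $\theta=1-\varepsilon$. For $\rho\in[1,\infty)^2$, let $J_\rho(u,v)$ be the solution of
$$\rho_1x-k_1y=a_1v,\qquad\rho_2y-k_2x=a_2u.$$
The determinant satisfies $\rho_1\rho_2-k_1k_2\ge\min\{1,g+h\}\rho_1\rho_2$. So the $2\times2$ matrices $J_\rho$ are uniformly bounded.

Lemma 2.6 with $\omega=\rho_1/\rho_2$, applied in each coordinate of an orthonormal basis, shows that $J_\rho$ is nonexpansive for the norm $(\omega a_2\|x\|^2+a_1\|y\|^2)^{1/2}$. Hence $(x,y)\mapsto J_\rho(N_2x,N_1y)$ is a $\theta$-contraction. Its fixed point $(x_\rho,y_\rho)$ is bounded independently of $\rho$ and $\varepsilon$. So are
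$$\rho_1x_\rho=k_1y_\rho+a_1N_1y_\rho,\qquad\rho_2y_\rho=k_2x_\rho+a_2N_2x_\rho.$$
Consequently, for some $\Lambda=\Lambda(a_1,a_2,M)$,
$$F(\rho)=\big(\max\{1,\rho_1\|x_\rho\|\},\ \max\{1,\rho_2\|y_\rho\|\}\big)$$
maps $[1,\Lambda]^2$ into itself.

On this square the weighted norms are uniformly equivalent, and $J_\rho$ is Lipschitz in $\rho$. By the contraction estimate, $(x_\rho,y_\rho)$ and $F$ are $O(1/\varepsilon)$-Lipschitz in $\rho$. Brouwer's theorem gives a fixed point of $F$. Thus a grid of mesh $\varepsilon^2$ contains a point with $|F(\rho)-\rho|=O(\varepsilon)$.

We have $P_C(\rho_1x_\rho)=\rho_1x_\rho/F_1(\rho)$, and likewise for $y_\rho$. So at this grid point both equations (3.2) hold up to $O(\varepsilon)$. It follows that $P_Cx_\rho$ has residual $O(\varepsilon)$ for $\Gamma$.

At each of the $O(\varepsilon^{-4})$ grid points, compute $x_\rho$ within $\varepsilon$ by $O(\varepsilon^{-1}\log(1/\varepsilon))$ Picard steps from the origin. Project the results onto $C$ and return the one with least residual. Rescaling $\varepsilon$ by a constant proves (i).

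(ii) Here $r_1,r_2>0$ and $r_1r_2>1$. We may assume $r_1>1$, since exchanging the indices costs one evaluation and a constant factor in the residual. Choose $b$ with $1/r_1<b<\min\{1,r_2\}$.

Place the cube $K$ of Lemma 2.2 inside $C$. For an $\ell$-Lipschitz $\psi:K\to K$, put
$$S_2x=-bx,\qquad S_1y=-(1-\lambda)y/b+\lambda\psi(P_K(-y/b)).$$
We have $|b+k_2|<a_2$ and $|b^{-1}+k_1|<a_1$. So $S_i$ is conically $a_i$-averaged for a small $\lambda\in(0,1)$ independent of $d$ and $\psi$. Also $\|S_i0\|\le1$.

On $C$ we have $\Gamma=(1-\lambda)I+\lambda\psi P_K$. Thus $\|x-\Gamma x\|\le\lambda\sigma$ implies $\|P_Kx-\psi P_Kx\|\le\sigma$. Each evaluation of $B_i$ requires at most one evaluation of $\psi$, and Lemma 2.2 completes the proof. ∎

We now apply Theorems 3.1–3.3 to specific sets.

**Corollary 3.1** *Let $C$ be a nonempty bounded intersection of finitely many closed balls and half-spaces, or the sum of a compact convex set and a closed ball. Then (1.2) is always solvable on $C$ if*
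$$\frac{\beta_1}{\mu_1}+\frac{\beta_2}{\mu_2}\ge1.$$
*If $C$ is noncompact, this condition is also necessary.*

*The same condition guarantees a solution of (1.1) on any bounded closed convex $C$, provided that $C,G_1,G_2$ are invariant under all orthogonal transformations fixing a given finite-dimensional subspace $E_0$ pointwise.*

*Proof* Necessity is Theorem 3.1. For sufficiency we verify (R$_1$) with $Q=I$.

In the invariant case, $R_i$ commutes with these transformations. Write $w=w'+w''$ with $w'\in E_0$ and $w''\perp E_0$. Reflection in $E_0+\mathbb Rw$ shows that $R_iw=e+\tau w''$ for some $e\in E_0$ and $\tau\in\mathbb R$; take $\tau=1$ if $w''=0$. Reflection in $E_0$ gives $R_i(w'-w'')=e-\tau w''$. Firm nonexpansiveness now gives $0\le\tau\le1$. Since $R_iw-\tau w\in E_0$, condition (R$_1$) holds with $t_i(w)=1/\tau-1$.

This covers intersections of balls and half-spaces, with $E_0$ spanned by their centers and normals.

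If $C$ is the sum of a compact convex set $K$ and a ball centered at $0$, then $P_Cw=\tau w+(1-\tau)P_Kw$ for some $\tau=\tau(w)\in[0,1]$. Again (R$_1$) holds. ∎

**Corollary 3.2** *Let $H$ be infinite-dimensional, let $A$ be a bounded self-adjoint strongly positive operator, and put*
$$C=\{x:\langle Ax,x\rangle\le1\},\qquad\kappa=\frac{\max\sigma_{\rm ess}(A)}{\min\sigma_{\rm ess}(A)}.$$

(i) *System (1.2) is always approximately solvable on $C$ if and only if $h\ge0$ and $\chi\le c(\kappa)$. It is always solvable if $h\ge0$ and $\chi<c(\kappa)$.*

(ii) *For fixed $\mu_2$, it is always solvable for every $\mu_1>0$ if and only if*
$$\mu_2\le\frac{4\sqrt\kappa}{(1+\sqrt\kappa)^2}\,\beta_2.$$

*Proof* (i) Let $q_-,q_+$ be the least and greatest points of $\sigma_{\rm ess}(A)$. Obtain $A_0$ by applying the function $q\mapsto\min\{q_+,\max\{q_-,q\}\}$ to $A$. Then $A-A_0$ is compact.

The Lagrange multiplier rule gives $P_Cw=(I+t(w)A)^{-1}w$ with $t(w)\ge0$. The operators $(I+tA)^{-1}-(I+tA_0)^{-1}$ are compact and depend norm continuously on $t\in[0,\infty]$. So the union of their images of a bounded set is relatively compact. Thus (R$_\kappa$) holds with $Q=A_0/q_-$, and Theorem 3.2 gives sufficiency.

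Necessity follows from Theorem 3.1 and from Theorem 3.3 with $\phi(x)=\langle Ax,x\rangle$. Here $\chi>c(\kappa)$ forces $q_-<q_+$, by (2.2).

(ii) Write $c=c(\kappa)$. The stated condition is $a_2\le c/(1+c)$. It implies $a_2\le1/2$, so $h>0$. By (2.2),
$$\chi<\frac{a_1a_2}{a_1(1-a_2)+a_2}<\frac{a_2}{1-a_2}\le c,$$
and (i) gives solvability.

Conversely, if $a_2>1/2$, then $h<0$ for large $a_1$. If $a_2\le1/2$, taking $s=\sqrt g$ in (1.3) shows that
$$\lim_{a_1\to\infty}\chi=\frac{a_2}{1-a_2}.\tag{3.6}$$
This limit exceeds $c$ when $a_2>c/(1+c)$. ∎

**Corollary 3.3** *Let $H$ be infinite-dimensional, and let $C=\{\phi\le1\}$ be as in Theorem 3.3. Suppose that (1.2) is always approximately solvable on $C$ throughout the range $\beta_1/\mu_1+\beta_2/\mu_2\ge1$. Then, at every boundary point, $\nabla^2\phi$ is a multiple of the identity plus a compact operator.*

*Proof* By (3.6) with $a_2=1/2$, the values of $\chi$ in this range come arbitrarily close to $1$. Theorem 3.3 therefore forces the essential spectrum of each such Hessian to be a single point. ∎

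Finally, the solution set in Corollary 3.1 can be nonconvex.

**Example 3.1** Let $C$ be the unit disc in $\mathbb R^2$, and take $\beta_1=\beta_2=1$, $\mu_1=13$, $\mu_2=1$. Put
$$x=(\tfrac35,\tfrac35),\quad x'=(-\tfrac15,\tfrac35),\quad y=(1,0),\quad y'=(\tfrac45,-\tfrac25).$$
Let $D$ be the line $z_1-z_2=6/5$, and let $P$ be the orthogonal projection onto $\mathbb R(-3,2)$. Define
$$B_1z=P(z-y)+\tfrac1{13}(y-x),\qquad B_2=I-P_D.$$
Both mappings are $1$-inverse strongly monotone. Direct substitution shows that $(x,y)$ and $(x',y')$ solve (1.2).

Let $m=(x+x')/2$. The mapping $S_1$ is affine and injective, and it sends the interior point $(y+y')/2$ to $m$. But $P_CS_2m=P_C(1,-1/5)$ lies on the unit circle. Hence $S_1P_CS_2m\ne m$. Since $m$ is interior to $C$, it follows that $m\notin\Omega$.

**Remark 3.1** In Example 3.1, no $x^*\in\Omega$ satisfies $\langle x^*-m,z-x^*\rangle\ge0$ for all $z\in\Omega$, because averaging over $z=x,x'$ would give $x^*=m$. So the variational inequality that identifies the limit in [2, Theorem 3.1] can be unsolvable in the enlarged range. It is the existence and approximation of solutions of the system that extend.

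**Remark 3.2** For ellipsoids with $\chi=c(\kappa)$ we have proved only approximate solvability, and we leave exact solvability on this curve open. The exponent $5$ in Theorem 3.4(i) is not claimed to be optimal.
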